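# Adaptive Efficiency for a Sparse Normal Mean with Unknown High Dimensional Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The zero components of a sparse mean vector carry auxiliary information about the nonzero ones. Penalized empirical likelihood is known to extract this information when the dimension $p$ grows more slowly than $n^{1/2}$. We determine how much can be extracted when $p$ is comparable to $n$ or larger. Our benchmark is an oracle that knows the support and knows the covariance matrix up to a rotation of the zero coordinates. For normal data with a fixed number of detectable nonzero components, an explicit estimator attains the local asymptotic minimax risk of this oracle and gives $\chi^2$ confidence sets. We require that the canonical correlations between the two groups of coordinates stay away from one, and that $m(n+p)\log^2(n\kappa)=o(n^2)$, where $\kappa$ is a condition number and $m\to\infty$ is a block size. When $p/n$ converges and the spectral measures are bounded and regular, we give the optimal variance in closed form. In that regime the same variance can be approached for linear transforms of independent, identically distributed symmetric components with a density and twelve moments.

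*Some key words:* Adaptive estimation; Auxiliary information; Confidence set; High dimensional data analysis; Invariance; Oracle property.

## 1 Introduction

Empirical likelihood turns known moment restrictions into gains in efficiency (Qin and Lawless, 1994). Tang and Leng (2010) observed that a sparse mean supplies such restrictions by itself. Suppose that $\mu=(\mu_1^T,0^T)^T$, and partition the covariance matrix $\Sigma$ accordingly. Their penalized empirical likelihood (PEL) locates the zeros and estimates $\mu_1$ with asymptotic variance

$$V=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21},\tag{1.1}$$

where the sample mean has variance $\Sigma_{11}$. The result assumes that the eigenvalues of $\Sigma$ are bounded above and below and that $p$ grows more slowly than $n^{1/2}$.

Later work treats general estimating equations (Leng and Tang, 2012). Very large dimensions have been reached by selecting or projecting the equations (Chang, Tang and Wu, 2018; Chang et al., 2021). The growth rate for the unpenalized likelihood ratio has also been improved, in a regime where the sample covariance matrix remains consistent (arXiv:2612.22418). Kotekal and Gao (2023) found minimax rates for a sparse mean under equicorrelation.

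A different problem appears when the number $q$ of zeros is comparable to $n$ and $\Sigma$ is unstructured, because the auxiliary information is then costly to use. Least squares adjustment inflates (1.1) by $(n-2)/(n-q-2)$ (Lavenberg and Welch, 1981), and the empirical likelihood constraints become infeasible beyond $q\approx n/2$ (Tsao, 2004). Ridge regression, principal components and covariance shrinkage are all possible remedies. We ask what the best possible result is, and whether it can be attained without knowing $\Sigma$.

All of these methods are unchanged when the zero coordinates are rotated. We therefore compare with an oracle that knows the support and knows $\Sigma$ up to such a rotation. Our main finding is that one data driven estimator matches this oracle. The finding concerns normal data with a fixed number of detectable nonzero means and canonical correlations bounded away from one. It permits $p$ almost as large as $n^2$. When $p=O(n)$, it permits a condition number of $\exp\{o(n^{1/2})\}$. No limiting spectrum is needed.

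The closest result we know is that of Dicker (2016), who showed that ridge regression is asymptotically minimax over spheres for isotropic normal predictors. The invariance benchmark goes back to Stein (1956). For general covariance matrices, the optimality results known to us hold within a prescribed family or under a prior for the signal (Ledoit and Wolf, 2017; Dobriban and Wager, 2018; Richards, Mourtada and Rosasco, 2021). Here the competitors are arbitrary, so we must analyze a likelihood integrated over the orthogonal group. Our main tool is a stability property of the trace inequality for symmetric matrices, which identifies the score of this likelihood without evaluating the integral.

Section 2 presents the estimator and its optimality. Section 3 evaluates the bound for proportional dimensions. Section 4 covers tuning and computation, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

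## 2 Spectral Block Estimation for Mean

Let $X_1,\ldots,X_n\in\mathcal R^p$ be independent and identically distributed with mean $\mu$ and positive definite covariance matrix $\Sigma=(\sigma_{jk})$. Put $\mathcal A=\{j:\mu_j\ne0\}$, $d=|\mathcal A|\geq1$ and $q=p-d\ge1$. We estimate the support by

$$\hat{\mathcal A}=\Big\{j:\Big(\sum_iX_{ij}\Big)^2>2\log(np)\sum_iX_{ij}^2\Big\},$$

and estimate the remaining components by zero. Let $Y$ contain the selected columns of the data matrix and $W$ the other columns.

Order the positive eigenvalues of $K=WW^T$ as $\lambda_1>\lambda_2>\cdots$. Starting from the top, form as many complete blocks of $m$ consecutive eigenvectors as possible. The null space of $K$ is one further block if its dimension is at least $m$. Fewer than $2m$ directions are left over, and they are not used.

Let $P_k$ be the projection on block $k$ and let $m_k$ be its rank. With $e=n^{-1/2}(1,\ldots,1)^T$ and $e_k=P_ke$, define

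$$C_k=\frac1{m_k-1}Y^T\Big(P_k-\frac{e_ke_k^T}{\|e_k\|^2}\Big)Y,\qquad \hat I=\sum_k\|e_k\|^2C_k^{-1},$$

$$\hat\mu_1=n^{-1/2}\hat I^{-1}\sum_kC_k^{-1}Y^Te_k.\tag{2.1}$$

Each block provides a least squares estimate of $\mu_1$, and (2.1) combines these with estimated inverse variance weights, as in Graybill and Deal (1959). If (2.1) is undefined, we use the sample mean.

Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Sigma_{22}$. We use the following conditions.

**A.1** The observations are normal and $d$ is fixed.

**A.2** $\operatorname{tr}(V^{-1}\Sigma_{11})\le C_1$ for a constant $C_1$.

**A.3** $m\to\infty$ and $\rho_n=m(n+p)\log^2(n\kappa)/n^2\to0$.

**A.4** $\min_{j\in\mathcal A}n\mu_j^2/(\sigma_{jj}\log n)\to\infty$.

Condition A.2 keeps the canonical correlations away from one. Condition A.3 allows arbitrary eigenvectors and any polynomial decay of the eigenvalues. For example, the equicorrelation matrices in the simulations of Tang and Leng (2010) have an unbounded eigenvalue, but they satisfy A.2 and have $\kappa=O(p)$. Condition A.4 makes the nonzero components detectable.

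For the true partition of the columns, let $\mathcal J$ be the $\sigma$-field generated by $(I-ee^T)Y$ and $K$. It contains every statistic that is unchanged by translating the nonzero coordinates and rotating the zero coordinates. In particular it contains $\hat I$.

**Theorem 1.**

1. *(Selection consistency) Under A.1, A.3 and A.4, $P(\hat{\mathcal A}=\mathcal A)\to1$.*
2. *(Conditional normality) Assume A.1, A.2 and $2d+10\le m\le n/4$. If (2.1) is computed with the true support, then*

$$E\,d_{TV}\Big[\mathcal L\{\sqrt n(\hat\mu_1-\mu_1)\mid\mathcal J\},\,N(0,\hat I^{-1})\Big]\le C(m^{-1/2}+\rho_n^{1/10}),$$

*where $d_{TV}$ is total variation distance and $C$ depends only on $d$ and $C_1$.*

It follows under A.1–A.4 that, for a fixed matrix $L$ of full row rank $r$,

$$n\{L(\hat\mu_1-\mu_1)\}^T(L\hat I^{-1}L^T)^{-1}L(\hat\mu_1-\mu_1)\xrightarrow{d}\chi^2_r.$$

This gives tests and confidence sets without an estimate of $\Sigma$.

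The conditioning in Theorem 1 also gives optimality. Let $\mathcal O(\Sigma)$ consist of the matrices $\operatorname{diag}(I_d,R)\,\Sigma\operatorname{diag}(I_d,R)^T$ with $R$ orthogonal. Write $E_{\theta,\Sigma'}$ for expectation under mean $(\theta^T,0^T)^T$ and covariance matrix $\Sigma'$. A loss $\varphi:\mathcal R^d\to[0,1]$ is bowl shaped if its sublevel sets are convex and symmetric.

**Theorem 2.** *Assume A.1–A.4. Let $\varphi$ be bowl shaped, let $c_n\to\infty$, and put $\mathcal N_n=\{\theta:\sqrt n\|V^{-1/2}(\theta-\mu_1)\|\le c_n\}$. Every estimator $T_n$, even one constructed with knowledge of $\mathcal A$ and $\Sigma$, satisfies*

$$\sup_{\theta\in\mathcal N_n,\ \Sigma'\in\mathcal O(\Sigma)}E_{\theta,\Sigma'}\varphi\{\sqrt n(T_n-\theta)\}\ \ge\ E_{\mu_1,\Sigma}\varphi\{\sqrt n(\hat\mu_1-\mu_1)\}-o(1).$$

*Suppose also that $T_n(Y+\mathbf 1v^T,WR)=T_n(Y,W)+v$ for all $v$ and all orthogonal $R$. Then the inequality holds with the left side evaluated at $(\mu_1,\Sigma)$.*

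We make three remarks.

1. With the true support, the risk of (2.1) is constant in $\theta$ and over $\mathcal O(\Sigma)$. By Theorem 1, selection changes it by $o(1)$ wherever A.4 holds. The estimator therefore attains the lower bound.

2. The last assertion is a comparison at each covariance matrix. It covers the sample mean and the oracle empirical likelihood estimator that PEL imitates. It also covers adjustment by ridge regression, principal components or partial least squares with an unpenalized intercept, and generalized least squares based on a rotation equivariant shrinkage of the sample covariance matrix. Their tuning may use the true $\Sigma$.

3. Some restriction on the oracle is unavoidable, since an oracle that knows $\Sigma$ completely attains (1.1) in every dimension. Ours lacks only the orientation of the zero coordinates. Methods that exploit a known coordinate structure, such as banding, fall outside the pointwise comparison.

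## 3 The Efficiency Bound for Proportional Dimensions

Let $(t_j,v_j)$ be the eigenvalues and unit eigenvectors of $\Sigma_{22}$. The matrix valued measure

$$\Lambda_n=\sum_jt_j^{-1}\Sigma_{12}v_jv_j^T\Sigma_{21}\,\delta_{t_j}$$

distributes the potential gain $\Sigma_{11}-V$ over the spectrum. We consider the following conditions.

**B.1** The number $d$ is fixed, $p/n\to c\in(0,\infty)$, and the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. Also $V\to V_0$, the spectral distribution of $\Sigma_{22}$ converges weakly to $H$, and $\Lambda_n$ converges weakly to a measure $\Lambda$ with a bounded density with respect to $H$.

**B.2** $X_i=\mu+\Gamma Z_i$, where $\Gamma$ is square and $\Gamma\Gamma^T=\Sigma$. The components of the $Z_i$ are independent draws from a fixed symmetric density with variance one and a finite twelfth moment.

Let $F$ be the limiting spectral distribution of $K/n$. Its Stieltjes transform $s(z)$ is the solution in the upper half plane of

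$$z=-\frac1s+c\int\frac{t\,H(dt)}{1+ts}.\tag{3.1}$$

It extends continuously to $x>0$. Set $\Theta(0)=V_0$, and for $F$-almost every $x>0$ define

$$\Theta(x)=V_0+\int\frac{\Lambda(dt)}{|1+ts(x)|^2},\qquad I_c=\int\Theta(x)^{-1}F(dx).\tag{3.2}$$

The kernel in (3.2) is closely related to the eigenvector overlaps of Ledoit and Péché (2011).

**Theorem 3.** *Assume B.1 and A.4.*

1. *Under A.1 and A.3, $\hat I\xrightarrow{p}I_c$ and $\sqrt n(\hat\mu_1-\mu_1)\xrightarrow{d}N(0,I_c^{-1})$.*
2. *Under B.2, let $m=\lfloor n/J\rfloor$ for a fixed integer $J\ge4$. Then $P(\hat{\mathcal A}=\mathcal A)\to1$,*

$$\sqrt n\,\hat I^{1/2}(\hat\mu_1-\mu_1)\xrightarrow{d}N(0,I_d),\qquad\|\hat I-I_c\|\le\epsilon_J+o_p(1),$$

*where $\epsilon_J$ does not depend on the component density and $\epsilon_J\to0$ as $J\to\infty$.*

By Theorem 2, $I_c^{-1}$ is the variance that replaces (1.1) for normal data. It differs from $V_0$ whenever $\Lambda\neq0$.

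As an example, take $d=1$, $\Sigma_{22}=I$ and $\Sigma_{11}=V_0+b$ with $b>0$. Then $\Theta(x)=V_0+bx/c$, and $v=I_c^{-1}$ solves $v=V_0+bcv/(b+cv)$. For $V_0=1$, $b=2$ and $c=1$, the optimal variance is 2. The sample mean has variance 3, and the variance of least squares adjustment diverges.

## 4 Tuning and Computation

The estimator requires one eigendecomposition and $O(n^2p+n^3)$ operations. Its only tuning parameter is $m$. The choice $m=\lceil n^{1/2}\rceil$ satisfies A.3 when $(n+p)\log^2(n\kappa)=o(n^{3/2})$. A sufficiently slowly growing $m$ satisfies A.3 whenever this quantity is $o(n^2)$.

## 5 Discussion

Under A.1–A.4, knowing the eigenvalues of $\Sigma_{22}$ and the alignment of $\Sigma_{21}$ with its eigenspaces has no first order value. The whole loss relative to (1.1) comes from not knowing the orientation of the zero coordinates.

The optimality theorem is for normal data and fixed $d$. Without normality we obtain nearly the same variance under B.1 and B.2, but we do not claim that it is optimal, and skewed components are not covered. Like the oracle property of PEL, the results need a minimum signal condition. We have not optimized the exponents in Theorem 1 or shown that A.3 is necessary.

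## Appendix

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{op}$ for the operator norm and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. For symmetric $M$, $\operatorname{osc}(M)$ is the largest eigenvalue minus the smallest.

The gradient of a convex orthogonally invariant function of a symmetric matrix shares an ordered eigenbasis with that matrix (Lewis, 1996). Our first lemma supplies the stable form of this alignment that we need.

**Lemma 1.** *Let $A=\operatorname{diag}(\lambda_1>\cdots>\lambda_r)$ and let $M$ be symmetric. Suppose that*

$$\operatorname{tr}(AOMO^T)\le\operatorname{tr}(AM)+\mathcal E$$

*for all orthogonal $O$. Partition the indices into groups of consecutive indices. Let $[l_k,r_k]$ be the range of the $\lambda_i$ in group $k$, with $\Delta_k=r_k-l_k\le\Delta$, and let $M_k$ be the corresponding principal submatrix. Then*

$$\sum_k\Delta_k\operatorname{osc}(M_k)\le2\Delta\operatorname{osc}(M)+3\{\Delta\mathcal E\operatorname{osc}(M)\}^{1/2}.$$

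**Proof of Lemma 1**

Let $\alpha_1\ge\cdots\ge\alpha_r$ be the eigenvalues of $M$ and put $\alpha_0=\alpha_1$. Define

$$j(x)=\#\{i:\lambda_i>x\},\qquad\beta(x)=\alpha_{j(x)},\qquad D(x)=\sum_{i\le j(x)}(\alpha_i-M_{ii}).$$

The function $\beta$ is nondecreasing, with total increase $\operatorname{osc}(M)$. The function $D$ vanishes outside $[\lambda_r,\lambda_1]$, and

$$\int D(x)\,dx=\sum_i\lambda_i\alpha_i-\operatorname{tr}(AM)\le\mathcal E.$$

We may also write

$$D(x)=\operatorname{tr}\{M-\beta(x)I\}_+-\sum_{i\le j(x)}\{M_{ii}-\beta(x)\}.$$

The trace of the positive part of a symmetric matrix is at least the sum of the same quantities over its diagonal blocks. Apply this to the groups, splitting one at $j(x)$ if necessary. Dropping nonnegative terms gives

$$D(x)\ge\sum_{k:l_k>x}\{\beta(x)-\lambda_{\min}(M_k)\}_++\sum_{k:r_k\le x}\{\lambda_{\max}(M_k)-\beta(x)\}_+.$$

For $\eta>0$, integrate the terms of group $k$ over $(l_k-\eta,l_k)$ and $(r_k,r_k+\eta)$. By monotonicity of $\beta$,

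$$\sum_k\{\operatorname{osc}(M_k)-\beta(r_k+\eta)+\beta(l_k-\eta)\}_+\le\mathcal E/\eta.$$

The intervals $[l_k,r_k]$ are disjoint, so those within distance $\eta$ of a given point have total length at most $2\eta+2\Delta$. Integration against $d\beta$ therefore gives

$$\sum_k\Delta_k\{\beta(r_k+\eta)-\beta(l_k-\eta)\}\le(2\eta+2\Delta)\operatorname{osc}(M).$$

Thus the required sum is at most $(2\eta+2\Delta)\operatorname{osc}(M)+\Delta\mathcal E/\eta$. Minimizing over $\eta$ completes the proof. ∎

For the next two lemmas, assume the conditions of Theorem 1, part 2, and use the true support. By equivariance we take $\mu_1=0$ and $V=I_d$. Constants $C$ depend only on $d$ and $C_1$.

We work in a *mixed model*: $R$ is Haar distributed on the orthogonal group of order $q$, and given $R$, the pair $(Y,WR)$ has the original distribution. This does not change the law of $(Y,K)$. Put

$$B=\Sigma_{22}^{-1}\Sigma_{21},\qquad\Phi=WRB,\qquad\varepsilon=Y-\Phi,\qquad\Omega=R(\Sigma_{22}^{-1}+BB^T)R^T.$$

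The entries of $\varepsilon$ are independent standard normal variables, independent of $(R,W)$. By A.2, $E\|\Phi\|^2\le E\|Y\|^2\le C_1n$. The density of $(Y,W)$ is

$$\bar p(Y,W)\propto\int\exp\{-\tfrac12\|Y\|^2+\langle Y,WRB\rangle-\tfrac12\operatorname{tr}(W\Omega W^T)\}\,dR.\tag{1}$$

A bar over a random matrix denotes its conditional expectation given $(Y,W)$. With $Y_k=P_kY$ and $G_k=Y_k^TY_k$, define

$$g=-\nabla_Y\log\bar p=\bar\varepsilon=Y-\bar\Phi,\qquad h=\sum_km_kY_kG_k^{-1}.$$

We need two moment bounds. For a projection $P$ determined by $W$, Jensen's inequality gives

$$E(\|Pg\|^j\mid W)\le C(\operatorname{rank}P)^{j/2},\qquad j=2,6.\tag{2}$$

Next, $1/(G_k^{-1})_{jj}$ is the squared distance of column $j$ of $Y_k$ from the span of the other columns. Given those columns and $(R,W)$, it is noncentral $\chi^2$ with $m_k-d+1$ degrees of freedom. Hence

$$E\{(\operatorname{tr}G_k^{-1})^2\mid R,W\}\le Cm_k^{-2}.\tag{3}$$

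**Lemma 2.** *For $\ell\ge1$, let $N_\ell$ be the number of positive eigenvalues of $K$ below $\exp(-\ell)\lambda_1$, and let $\rho=m\ell^2(n+p)/n^2$. Then*

$$n^{-1}E\|g-h\|^2\le C(m^{-1}+n^{-1}EN_\ell+\rho^{1/5}).$$

**Proof of Lemma 2**

By (2) and (3), $E\|g\|^2+E\|h\|^2\le Cn$, so we may assume $\rho\le1$. Put $\delta=(m\ell/n)\rho^{-1/5}$. Then $\delta\le\rho^{4/5}\le1$.

*Step 1: reduction to narrow blocks.* Let $\Pi_k$ project on the columns of $Y_k$, and put $g_k^\perp=(P_k-\Pi_k)g$. We have

$$\Pi_kg-m_kY_kG_k^{-1}=Y_kG_k^{-1}E(Y_k^T\varepsilon-m_kI\mid Y,W).$$

The expected squared norm is at most $E\{\operatorname{tr}(G_k^{-1})\|Y_k^T\varepsilon-m_kI\|^2\}$. Since

$$Y_k^T\varepsilon-m_kI=\Phi^TP_k\varepsilon+(\varepsilon^TP_k\varepsilon-m_kI),$$

the fourth moment of its norm given $(R,W)$ is at most $C(m_k+\|P_k\Phi\|^2)^2$. By (3) and the Cauchy–Schwarz inequality, these terms contribute at most $Cn/m$ in total.

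It remains to bound the $g_k^\perp$ and the part of $g$ in the unused directions. On the null block $P_k\Phi=0$, so $P_kg=Y_k$ and $g_k^\perp=0$.

Call a block *narrow* if all its eigenvalues are at least $\exp(-\ell)\lambda_1$ and their ratios are at most $1+\delta$. The positive blocks violating the first requirement have total rank at most $N_\ell+m$. At most $\ell/\log(1+\delta)\le2\ell/\delta$ further blocks violate the second. By (2), these blocks and the unused directions contribute at most

$$C(EN_\ell+m\ell/\delta)=C(EN_\ell+n\rho^{1/5}).$$

Below, $\sum'$ denotes a sum over narrow blocks.

*Step 2: an extremal property.* Fix $(Y,W)$. For every orthogonal $Q$, $\bar p(Y,WQ)/\bar p(Y,W)=1$. This ratio is the posterior expectation of the exponential of the change in the exponent of (1). Jensen's inequality therefore shows that

$$Q\mapsto2\langle Y,WQ\bar RB\rangle-\operatorname{tr}(WQ\bar\Omega Q^TW^T)$$

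is maximized at $Q=I$.

Write the thin singular value decomposition as $W=U_1DU_2^T$, so that $D^2=\operatorname{diag}(\lambda_i)$. Set

$$y=U_1^TY,\qquad f=U_1^T\bar\Phi,\qquad a=D^{-1}f,\qquad b=Dy,\qquad M=U_2^T\bar\Omega U_2.$$

Take $Q=U_2OU_2^T+I-U_2U_2^T$. For all orthogonal $O$ we obtain

$$2\langle b,Oa\rangle-\operatorname{tr}(D^2OMO^T)\le2\langle b,a\rangle-\operatorname{tr}(D^2M).\tag{4}$$

Differentiating at $O=I$ in antisymmetric directions gives

$$ab^T-ba^T=MD^2-D^2M.\tag{5}$$

Let $\gamma=\|DMD\|_{op}=\|W\bar\Omega W^T\|_{op}$. We have $W\Omega W^T=ZZ^T+\Phi\Phi^T$, where $Z=WR\Sigma_{22}^{-1/2}$ has independent standard normal entries. Hence $E\gamma\le C(n+p)$.

*Step 3: application of Lemma 1.* For $t$ an integer power of two, let $S$ be the union of the narrow blocks whose smallest eigenvalue lies in $[t,2t)$. At most $4\ell$ such sets are nonempty. On $S$ the eigenvalues lie in $[t,4t]$, and each block has width $\Delta_k\le2\delta t$. The principal submatrix $M_S$ is positive semidefinite, so $\operatorname{osc}(M_S)\le\gamma/t$.

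Use (4) with $O$ acting only on $S$. It shows that Lemma 1 applies to $D_S^2$ and $-M_S$ with

$$\mathcal E=4\|a_S\|\|b_S\|\le8\|f_S\|\|y_S\|.$$

Summing over $S$ and using the Cauchy–Schwarz inequality gives

$${\sum}'\Delta_k\operatorname{osc}(M_k)\le C\{\ell\delta\gamma+(\ell\delta\gamma\|\bar\Phi\|\|Y\|)^{1/2}\}.$$

Since $\ell\delta(n+p)=n\rho^{4/5}$, it follows that

$$E{\sum}'\Delta_k\operatorname{osc}(M_k)\le Cn\rho^{2/5}.\tag{6}$$

*Step 4: conclusion.* Let $y_k,f_k,a_k,b_k$ contain the rows in a narrow block. Subtracting multiples of the identity does not change a commutator, so (5) gives

$$\|a_kb_k^T-b_ka_k^T\|_{op}\le\tfrac12\Delta_k\operatorname{osc}(M_k).$$

Also $a_kb_k^T=D_k^{-1}f_ky_k^TD_k$ differs from $f_ky_k^T$ by at most $\delta\|f_k\|\|y_k\|$ in operator norm.

Multiply $f_ky_k^T-y_kf_k^T$ on the left by the projection orthogonal to the columns of $y_k$. The second term vanishes, and the projected $f_k$ has norm $\|g_k^\perp\|$. If $\sigma_k$ is the smallest singular value of $y_k$, we obtain

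$$\sigma_k\|g_k^\perp\|\le C\{\Delta_k\operatorname{osc}(M_k)+\delta\|f_k\|\|y_k\|\}.$$

By (6), $E\sum'\sigma_k\|g_k^\perp\|\le Cn\rho^{2/5}$. By (2), (3) and $\sigma_k^{-2}\le\operatorname{tr}G_k^{-1}$, we have $E(\|P_kg\|^3/\sigma_k\mid W)\le Cm$. Consequently,

$$E{\sum}'\|g_k^\perp\|^2\le\Big(E{\sum}'\sigma_k\|g_k^\perp\|\Big)^{1/2}\Big(E{\sum}'\frac{\|P_kg\|^3}{\sigma_k}\Big)^{1/2}\le Cn\rho^{1/5}.\qquad∎$$

**Lemma 3.** *We have*

$$E\|\sqrt n\hat I\hat\mu_1-g^Te\|^2\le2n^{-1}E\|g-h\|^2+Cm^{-2},\qquad E\|\hat I-n^{-1}h^Th\|\le Cm^{-1/2}.$$

*Moreover, with $\omega=\sum_k\|e_k\|^2$,*

$$P(\omega<1/4)\le C/n,\qquad E\{\operatorname{tr}(\hat I^{-1})1_{\omega\ge1/4}\}\le C.$$

**Proof of Lemma 3**

We use the rotation argument behind the exact tests of Läuter (1996). For orthogonal $O$, the map $(Y,W)\mapsto(OY,OW)$ preserves (1) and sends $(g,h,P_k)$ to $(Og,Oh,OP_kO^T)$. In all the stated expectations we may therefore replace $e$ by a uniform unit vector independent of the data. This gives

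$$E\|(g-h)^Te\|^2=n^{-1}E\|g-h\|^2.$$

Put $u_k=Y^Te_k$ and $\xi_k=u_k^TG_k^{-1}u_k/\|e_k\|^2$. Given the data, $\xi_k$ has the $\mathrm{Beta}\{d/2,(m_k-d)/2\}$ distribution and is independent of $\|e_k\|$. The Sherman–Morrison formula gives

$$\sqrt n\hat I\hat\mu_1-h^Te=\sum_k\frac{m_k\xi_k-1}{1-\xi_k}G_k^{-1}u_k.$$

The summands are orthogonal in $L^2$, because the sign of any one $e_k$ may be reversed. Further,

$$\|G_k^{-1}u_k\|^2\le\operatorname{tr}(G_k^{-1})\,\xi_k\|e_k\|^2,\qquad E\frac{(m_k\xi_k-1)^2\xi_k}{(1-\xi_k)^2}\le\frac C{m_k},\qquad E\|e_k\|^2=\frac{m_k}n.$$

By (3), the second moment of the sum is at most $C\sum_k(nm_k)^{-1}\le Cm^{-2}$. This proves the first bound.

In the positive semidefinite order, $\|e_k\|^2C_k^{-1}$ lies between $(m_k-1)\|e_k\|^2G_k^{-1}$ and that matrix divided by $1-\xi_k$. Given the data, both scalar multipliers are within $Cm^{-1/2}m_k^2/n$ of $m_k^2/n$ in $L^1$. Since $h^Th=\sum_km_k^2G_k^{-1}$, the second bound follows from (3).

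Finally, $E\omega\ge1/2$ and $\operatorname{var}(\omega)\le C/n$, which gives the probability bound. Operator convexity of inversion gives $\hat I^{-1}\preceq\omega^{-2}\sum_k\|e_k\|^2C_k$. The sum has expected trace at most $2E\|Y\|^2/n\le C$. ∎

**Proof of Theorem 1**

For $j\notin\mathcal A$, the signs of the $X_{ij}$ are independent and symmetric given their absolute values. Hoeffding's inequality gives $P(j\in\hat{\mathcal A})\le2/(np)$.

For each of the $d$ indices $j\in\mathcal A$, A.4 gives $n^{-1}\sum_iX_{ij}=\mu_j\{1+o_p(1)\}$, while $n^{-1}\sum_iX_{ij}^2=O_p(\mu_j^2+\sigma_{jj})$. Since $\log(np)=O(\log n)$, index $j$ is selected with probability tending to one. This proves part 1. The argument also applies under B.1, B.2 and A.4.

For part 2 we may assume $\rho_n\le1$, so that $q\le n^2$. The standard normal matrix $Z$ satisfies $\|Z\|^2\le n^4$ with probability at least $1-1/n$. Let $r=\min(n,q)$, and consider its $r$ rows or $r$ columns. The smallest positive singular value is at least $r^{-1/2}$ times the least distance of one of these vectors from the span of the others. It is therefore below $t$ with probability at most $n^{3/2}t$.

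Taking $t=n^{-3}$, the positive eigenvalues of $K$ have ratios at most $\kappa n^{10}$ with probability at least $1-2/n$. Thus $EN_\ell\le2$ for $\ell=10\log(n\kappa)$. Lemmas 2 and 3 now give

$$n^{-1}E\|g-h\|^2+E\|\sqrt n\hat I\hat\mu_1-g^Te\|^2\le C(m^{-1}+\rho_n^{1/5}).\tag{7}$$

In the mixed model, let $\mathcal G$ be generated by $(I-ee^T)Y$ and $W$. The quantities $\hat I$, $\omega$ and $\sqrt n\hat\mu_1-Y^Te$ are $\mathcal G$-measurable. Hence the conditional log density of $\sqrt n\hat\mu_1$ has gradient $-g^Te$. At the same point, the log density of $N(0,\hat I^{-1})$ has gradient $-\sqrt n\hat I\hat\mu_1$.

By the Gaussian logarithmic Sobolev inequality (Gross, 1975), the Kullback–Leibler divergence of the first law from the second is at most

$$\tfrac12\operatorname{tr}(\hat I^{-1})\,E(\|\sqrt n\hat I\hat\mu_1-g^Te\|^2\mid\mathcal G).$$

Apply Pinsker's inequality on $\{\omega\ge1/4\}$, and then the Cauchy–Schwarz inequality, Lemma 3 and (7). This gives

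$$E\,d_{TV}\{\mathcal L(\sqrt n\hat\mu_1\mid\mathcal G),N(0,\hat I^{-1})\}\le C(m^{-1/2}+\rho_n^{1/10}).\tag{8}$$

Since $\mathcal J\subset\mathcal G$ and $\hat I$ is $\mathcal J$-measurable, convexity gives the same bound for $\mathcal J$. That bound involves only $(Y,K)$, so it holds in the original model. ∎

**Proof of Theorem 2**

Normalize $V=I_d$, transforming the loss accordingly. The bounds below are uniform over bowl shaped losses with values in $[0,1]$. By Theorem 1, part 1, we may compute $\hat\mu_1$ with the true support.

The supremum over $\mathcal O(\Sigma)$ is at least the Haar average, which is the risk in the mixed model. The data are determined by $\hat\mu_1$ and the variables generating $\mathcal G$, and the law of the latter does not depend on $\theta$. By (8) and translation equivariance, all risks change by $o(1)$, uniformly in $\theta$, if we replace the conditional law of $\hat\mu_1$ by $N(\theta,n^{-1}\hat I^{-1})$.

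In this conditionally normal experiment, use the prior $N(\mu_1,c_nI_d/n)$. It assigns probability $1-o(1)$ to $\mathcal N_n$. The posterior of $\sqrt n\theta$ is normal with covariance matrix $(\hat I+c_n^{-1}I_d)^{-1}$. By Anderson's (1955) inequality, a bowl shaped loss has smallest posterior expectation at the posterior mean. The Bayes risk is therefore

$$E\varphi\{(\hat I+c_n^{-1}I_d)^{-1/2}\zeta\},$$

where $\zeta$ is an independent standard normal vector.

Lemma 3 gives $\hat I^{-1}=O_p(1)$, so this risk equals $E\varphi(\hat I^{-1/2}\zeta)+o(1)$. By Theorem 1, that is also the risk of $\hat\mu_1$ up to $o(1)$. The last assertion follows because an estimator with the stated equivariance has constant risk over $\theta$ and $\mathcal O(\Sigma)$. ∎

**Proof of Theorem 3**

Selection consistency was proved above, so we use the true support and take $\mu_1=0$. Normal data satisfy B.2, and B.1 implies A.2. Constants may now depend on the quantities in B.1 and B.2. We use three known facts under these conditions.

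(i) The spectral distribution of $K/n$ converges in probability to $F$. The limit has mass $(1-c)_+$ at zero and continuous density $\pi^{-1}\operatorname{Im}s(x)$ on $(0,\infty)$ (Silverstein, 1995; Silverstein and Choi, 1995).

(ii) With probability tending to one, the eigenvalues of $K/n$ are bounded. If $c<1$, the positive ones are also bounded away from zero (Bai and Yin, 1993).

(iii) Let $S_n=(Y,W)^T(Y,W)/n$. For fixed nonreal $z$ and deterministic unit vectors $u,v$,

$$u^T\big[(S_n-zI)^{-1}+z^{-1}\{I+s(z)\Sigma\}^{-1}\big]v\xrightarrow{p}0$$

(Rubio and Mestre, 2011, Theorem 1).

*Step 1: the variance profile.* Define the matrix valued measure $\nu_n(S)=n^{-1}Y^T1_S(K/n)Y$. By the Schur complement formula, the leading $d\times d$ block of $-z(S_n-zI)^{-1}$ is

$$\{I+n^{-1}Y^T(K/n-zI)^{-1}Y\}^{-1}.$$

The same formula for $I+s\Sigma$, together with (iii), gives

$$\int\frac{\nu_n(dx)}{x-z}\xrightarrow{p}sV_0+\int\frac{s\,\Lambda(dt)}{1+ts}.$$

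By (ii), $\nu_n$ therefore converges weakly in probability to a measure $\nu$ with this Stieltjes transform. Its imaginary part is $\Theta(z)\operatorname{Im}s(z)$, where $\Theta(z)$ is defined by (3.2).

Taking imaginary parts in (3.1) shows that $c\int t^2|1+ts|^{-2}H(dt)\le|s|^{-2}$. Since $\Lambda$ has a bounded density, this bounds $\Theta(z)$ unless $|s|$ is small. For small $|s|$ we have $|1+ts|\ge1/2$. Hence $\Theta$ is bounded on the upper half plane.

Stieltjes inversion now gives $\nu(dx)=\Theta(x)F(dx)$. If $F$ has an atom at zero, then $|s(i\eta)|\to\infty$ as $\eta\downarrow0$, which gives the value $\Theta(0)=V_0$.

*Step 2: a fixed number of blocks.* Let $m=\lfloor n/J\rfloor$. Pass to any subsequence along which the number of positive blocks and the presence of a null block are constant. Each positive block corresponds to a quantile interval $S_k$ of $F$-mass $1/J$, and the null block corresponds to $\{0\}$. Since $F$ has no positive atoms and $\Theta$ is bounded, (i), (ii) and Step 1 give

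$$m_k/n\to F(S_k),\qquad G_k/n\xrightarrow{p}\nu(S_k).$$

Thus

$$n^{-1}h^Th\xrightarrow{p}I^{(J)}=\sum_kF(S_k)^2\nu(S_k)^{-1}.$$

The sets $S_k$ omit $F$-mass at most $2/J$. As $J\to\infty$, the averages of $\Theta$ over these sets converge to $\Theta$ in $L^1(F)$. Since $V_0\preceq\Theta\preceq CI$, all the subsequential limits satisfy $\|I^{(J)}-I_c\|\le\epsilon_J$, with $\epsilon_J\to0$.

*Step 3: proof of part 2.* We first show that the largest row norm of $P_kY$ is $o_p(\sqrt n)$. For nonreal $z$, row $i$ of $(K/n-zI)^{-1}Y$ equals

$$\{(K/n-zI)^{-1}\}_{ii}\,(Y_{i\cdot}-W_{i\cdot}B_{(i)}),\qquad B_{(i)}=W_{(i)}^T(K_{(i)}-nzI)^{-1}Y_{(i)},$$

where $(i)$ denotes deletion of observation $i$. The first factor is at most $1/|\operatorname{Im}z|$ in modulus. The matrix $B_{(i)}$ is independent of observation $i$, and its norm is at most $C_z\|Y_{(i)}\|/\sqrt n$. Each row thus has a bounded fourth moment, and the largest row norm is $O_p(n^{1/4})$.

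Finite linear combinations $\psi$ of the functions $(x-z)^{-1}$ are dense in the continuous functions vanishing at infinity. By Steps 1 and 2, we can choose one for which $n^{-1}\|\{P_k-\psi(K/n)\}Y\|^2$ is arbitrarily small with probability tending to one. This proves the claim about $P_kY$.

Now multiply the observations by independent random signs $\tau_i$. This preserves their law and leaves $G_k$ unchanged. The vector $u_k=Y^TP_ke$ becomes $n^{-1/2}\sum_i\tau_i(P_kY)_{i\cdot}^T$. By the conditional Lindeberg theorem and the orthogonality of the $P_k$, the $u_k$ converge jointly to independent $N\{0,\nu(S_k)\}$ vectors.

Similarly, $\|e_k\|^2$ becomes $n^{-1}\tau^TP_k\tau$, which has conditional mean $m_k/n$ and variance at most $2/n$. Therefore $C_k\xrightarrow{p}\nu(S_k)/F(S_k)$, and

$$\hat I\xrightarrow{p}I^{(J)},\qquad\sqrt n\hat I\hat\mu_1=\sum_kC_k^{-1}u_k\xrightarrow{d}N(0,I^{(J)}).$$

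Every subsequence has a further subsequence of this kind, which proves part 2.

*Step 4: proof of part 1.* Let $h$ use the block size in A.3, and let $h_J$ use $\lfloor n/J\rfloor$. By (7), $n^{-1}E\|g-h\|^2\to0$. By (i) and (ii), $\limsup_n n^{-1}EN_\ell\to0$ as $\ell\to\infty$. Apply Lemma 2 to $h_J$, letting first $n$, then $J$, and then $\ell$ tend to infinity. This gives

$$\lim_{J\to\infty}\limsup_n n^{-1}E\|h-h_J\|^2=0.$$

Both $E\|h\|^2/n$ and $E\|h_J\|^2/n$ are bounded, uniformly in $J$. Step 2 therefore implies $n^{-1}h^Th\xrightarrow{p}I_c$. Lemma 3 gives $\hat I\xrightarrow{p}I_c$, and Theorem 1 gives the normal limit. ∎
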